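# Bounds for Weighted Empirical Measures of Unions of Orthants

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Fix $d\ge2$ and let $X_1,X_2,\dots$ be i.i.d. with the uniform law on $I=(0,1]^d$. For $A\subset I$ with Lebesgue measure $|A|$ put
$$N_n(A)=\#\{i\le n: X_i\in A\},\qquad D_n(A)=N_n(A)-n|A|. \tag{1.1}$$
The orthant $(0,t]$ has measure $|t|=\prod_j t_j$. A set $L\subset I$ is a *lower layer* if $t\in L$ implies $(0,t]\subset L$. Let $\mathcal L_k$ be the class of unions of at most $k$ orthants and $\mathcal L_\infty$ the class of all lower layers. We study
$$\|V^{(k)}_{n,\nu}\|=\sup_{L\in\mathcal L_k,\ 0<|L|<1}\frac{|D_n(L)|}{(n|L|(1-|L|))^{1-\nu}},\qquad 0\le\nu\le\tfrac12. \tag{1.2}$$

For $k=1$ this is the statistic of Einmahl and Mason (1985), who extended one-dimensional results of Csáki (1975) and Mason (1981). Call a positive sequence $(a_n)$ *admissible* if $na_n\downarrow$ and $\sum a_n(\log 1/a_n)^{d-1}<\infty$. They proved that $(na_n)^{1-\nu}\|V^{(1)}_{n,\nu}\|\to0$ a.s. for admissible $(a_n)$, and that the upper limit is a.s. infinite when the series diverges. Einmahl (1996) obtained a Fréchet limit law.

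Both results are governed by the single observation with the smallest $|X_i|$. The smallest lower layer containing $X_i$ is still $(0,X_i]$, so a single observation does not prevent the same criterion from holding for much larger classes of sets.

Weighted suprema over general classes were studied by Alexander (1987) and by Giné and Koltchinskii (2006). The lower layers, whose discrepancy was considered by Wright (1981), do not form a Donsker class (Dudley (1982)). The unweighted quantity $E\sup_L|D_n(L)|$ has order $n^{1/2}(\log n)^{3/4}$ for $d=2$ (Shor (1986), Rhee and Talagrand (1988), Leighton and Shor (1989)) and order $n^{1-1/d}$ for $d\ge3$ (Dudley (1982), Han (2021)). Han's localized bounds require a volume bound of order at least $n^{-1/d}$, whereas (1.2) involves layers of every volume.

We determine exactly how many orthants may be united before the Einmahl–Mason theorem fails. If $\nu\le1/d$ and $\nu<\frac12$, it holds for all lower layers. Otherwise there is an explicit critical order for $k=k_n$, beyond which we construct layers that violate it. In particular, the standardized supremum over all planar lower layers has exact order $(\log n)^{5/4}$. We also show that for $\nu=\frac12$, $k_n\to\infty$ and $k_n=o((\log n)^{d-1})$, the Fréchet limit is replaced by a Pareto law.

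## 2. Main Results

All statements of this section are proved in Section 3. Throughout, $d\ge2$, $0\le\nu\le\frac12$, and $(k_n)$ is an arbitrary non-random sequence in $\mathbb N\cup\{\infty\}$. We distinguish three cases:

- *Case 1:* $\nu\le1/d$ and $\nu<\frac12$.
- *Case 2:* $d=2$ and $\nu=\frac12$.
- *Case 3:* $\nu>1/d$, so that $d\ge3$.

Since (1.2) increases with $k$, the divergence half of the Einmahl–Mason theorem holds for every $(k_n)$. Only the convergence half is in question.

**Theorem 1.** *Consider the statement*
$$\lim_{n\to\infty}(na_n)^{1-\nu}\|V^{(k_n)}_{n,\nu}\|=0\quad\text{a.s. for every admissible }(a_n). \tag{2.1}$$

(i) *In Case 1, (2.1) always holds, even for $k_n\equiv\infty$.*

(ii) *In Case 2, (2.1) holds if and only if*
$$\log k_n=O\big((\log n)^{2/3}\big). \tag{2.2}$$

(iii) *In Case 3, (2.1) holds if and only if*
$$k_n=O\Big((\log n)^{(d-1)^2(1-\nu)/(d\nu-1)}\Big). \tag{2.3}$$

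*Whenever (2.1) fails, there is an admissible $(a_n)$ for which the upper limit is a.s. infinite.*

For example, when $d=3$ and $\nu=\frac12$ the critical number of orthants has order $(\log n)^4$.

Theorem 1 follows from a two-sided bound. Put $\rho_n=0$ in Case 1, and
$$\rho_n=(\log n)^{1/2}\Big(\log\Big(e+\frac{k_n\wedge n}{\log n}\Big)\Big)^{3/4}\quad\text{in Case 2}, \tag{2.4}$$
$$\rho_n=K_n^{d\nu-1}\Big(\log\frac{en}{K_n^d}\Big)^{1-\nu},\quad K_n=k_n^{1/(d-1)}\wedge n^{1/d},\quad\text{in Case 3}. \tag{2.5}$$

**Theorem 2.** *There are $c_1,c_2,c_3\in(0,\infty)$, depending only on $d$ and $\nu$, such that for every $(k_n)$ and every admissible $(a_n)$, a.s. for all large $n$,*
$$c_1\rho_n-c_2(\log n)^{(d-1)\nu}\le\|V^{(k_n)}_{n,\nu}\|\le c_3\rho_n+(na_n)^{\nu-1}. \tag{2.6}$$

**Corollary 1.** *In Case 1,*
$$\limsup_{n\to\infty}\frac{\log\|V^{(\infty)}_{n,\nu}\|}{\log\log n}=(1-\nu)d\quad\text{a.s.} \tag{2.7}$$
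*In Cases 2 and 3, a.s. for all large $n$, $\|V^{(\infty)}_{n,\nu}\|$ lies between two positive constant multiples of $(\log n)^{5/4}$ and of $n^{\nu-1/d}$, respectively.*

Thus in Cases 2 and 3 there is an exact almost sure order for lower layers, in contrast with Corollary 1 of Einmahl and Mason (1985).

**Corollary 2.** *In Case 2 let $k_n=\lceil\exp((\log n)^\beta)\rceil$, $0<\beta\le1$, and put $b=\frac12+\frac34\beta$. In Case 3 let $k_n=\lceil(\log n)^\beta\rceil$, $\beta>0$, and put $b=1-\nu+\beta(d\nu-1)/(d-1)$. Then*
$$\limsup_{n\to\infty}\frac{\log\|V^{(k_n)}_{n,\nu}\|}{\log\log n}=\max\{(1-\nu)d,\ b\}\quad\text{a.s.} \tag{2.8}$$

The limit distribution is more sensitive to $k_n$ than the almost sure criterion is.

**Theorem 3.** *If $k_n\to\infty$ and $k_n=o((\log n)^{d-1})$, then*
$$\lim_{n\to\infty}P\bigg(\Big(\frac{(d-1)!}{2(\log n)^{d-1}}\Big)^{1/2}\|V^{(k_n)}_{n,1/2}\|\le y\bigg)=1-\frac1{y^2},\qquad y\ge1. \tag{2.9}$$
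*If instead $k_n/(\log n)^{d-1}\to\infty$, the random variable in (2.9) tends to infinity a.s.*

Under the conditions of (2.9), the square of the normalized statistic has in the limit the law that Daniels (1945) found for $\sup_t\hat F_n(t)/t$ in dimension one. We do not determine the limit law when $k_n$ has exact order $(\log n)^{d-1}$.

## 3. Proofs

We write $\ell=\log n$ and take $n\ge3$ wherever $\ell$ occurs. The letters $c,C$ denote positive constants that depend only on $d$ and $\nu$ and may change between occurrences. The supremum (1.2) is unchanged if only finite unions of orthants with rational corners are used, so all classes may be taken countable.

We need seven inequalities, of which the first two are known.

**Inequality 1.** *Let $\mathcal A$ be a countable class of sets of measure at most $u$, and let $Z=\sup_{A\in\mathcal A}|D_n(A)|$. Then*
$$P\big(|Z-EZ|>\tfrac12EZ+C\{(nuz)^{1/2}+z\}\big)\le2e^{-z},\qquad z>0. \tag{3.1}$$
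*If $\#\mathcal A\le e^H$ with $H\ge1$, then*
$$EZ\le C\{(nuH)^{1/2}+H\}. \tag{3.2}$$

Here (3.1) is the inequality of Talagrand (1996) in the form given by Massart (2000), and (3.2) is the usual maximal form of Bernstein's inequality.

**Inequality 2.** *For $d=2$ and $n\ge1$,*
$$cn^{1/2}(\log en)^{3/4}\le E\sup_{L\in\mathcal L_\infty}|D_n(L)|\le Cn^{1/2}(\log en)^{3/4}. \tag{3.3}$$

This is the up-right matching theorem cited in the introduction; see also Coffman and Shor (1991). Its two-sample form is equivalent to (3.3) by Hall's theorem and symmetrization.

*Reflection.* Let $\mathbf 1=(1,\dots,1)$. For a lower layer $L$ define the lower layer
$$L^*=\{y\in I:\ \mathbf 1-y\not\le t\text{ for all }t\in L\}.$$
A star on a random quantity means that it is computed from the points $\mathbf 1-X_i$. Then $|L^*|=1-|L|$ and, a.s., $D_n(L)=-D_n^*(L^*)$. Put $\mathcal C_k=\mathcal L_k\cup\{L^*:L\in\mathcal L_k\}$. We have
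$$\|V^{(k_n)}_{n,\nu}\|\le2\max(W_n,W_n^*),\qquad W_n=\sup_{L\in\mathcal C_{k_n},\,|L|>0}\frac{|D_n(L)|}{(n|L|)^{1-\nu}}. \tag{3.4}$$

*Grids.* We use grids that are finer near the coordinate hyperplanes. Dyadic partitions of this kind were used for monotone matrices by Chatterjee et al. (2018).

Let $h,m\in\mathbb N$ and $v=2^{1-h}$. Divide $(0,1]$ into the $h$ *basic intervals* $(0,v],(v,2v],\dots,(\frac12,1]$, and divide each of these into $m$ equal parts. This gives points $0=g_0<\dots<g_{hm}=1$ and *$m$-cells* $Q_\alpha=\prod_j(g_{\alpha_j-1},g_{\alpha_j}]$.

For a lower layer $L$, let $L_m$ be the union of the $m$-cells contained in $L$. Let $L_m^+$ be the union of those $Q_\alpha$ for which $\min_j\alpha_j=1$ or $Q_{\alpha-\mathbf 1}\subset L$. Both are lower layers, $L_m\subset L\subset L_m^+$, and $L_m$ determines $L_m^+$. The difference $L_m^+\setminus L_m$ contains at most one cell on each diagonal $\alpha+\mathbb Z\mathbf 1$.

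With $\tau(s)=s+(s+v)/m$ we have $g_i\le\tau(g_{i-1})$. Hence a point of $L_m^+$ either has a coordinate not exceeding $v/m$ or belongs to $\tau(L_m)$, where $\tau$ acts coordinatewise. So $|L_m^+|\le(1+1/m)^d|L_m|+dv/m$, and
$$|L_m^+\setminus L_m|\le Cv/m\qquad\text{if }|L|\le v. \tag{3.5}$$
Note also that
$$|D_n(L\setminus L_m)|\le|D_n(L_m^+\setminus L_m)|+n|L_m^+\setminus L_m|. \tag{3.6}$$

A *column* is a product of $d-1$ basic intervals with $(0,1]$. There are $T=h^{d-1}$ columns. The *occupation vector* of a finite set lists the number of its points in each column.

**Inequality 3.** *Let $\mathcal R$ be a set of occupation vectors with sum $r$. The probability that some $r$ of $X_1,\dots,X_n$ have their occupation vector in $\mathcal R$ and lie in a common lower layer of measure at most $v$ is at most*
$$\#\mathcal R\,(Cnv/r)^r. \tag{3.7}$$

*Proof of Inequality 3.* Fix a vector with non-zero entries $r_1,\dots,r_p$. Fix also one of the $r!/\prod r_i!$ corresponding assignments of $X_1,\dots,X_r$ to columns. Let $Y_i$ be the measure of the part of the $i$-th occupied column that lies below its highest point.

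If the points lie in $L$ and $|L|\le v$, these parts lie in $L_1^+$. So $\sum Y_i\le Cv$ by (3.5). The probability that the assignment occurs and that this inequality holds is at most
$$\int_{y_i>0,\ \sum y_i\le Cv}\ \prod_{i=1}^p r_iy_i^{r_i-1}\,dy=\frac{\prod r_i!}{r!}(Cv)^r.$$
Now sum over the assignments, over $\mathcal R$, and over the $\binom nr\le(en/r)^r$ choices of points. Q.E.D.

**Inequality 4.** *Let $n\ge3$, $0<a\le1/n$ and $b=(\log1/a)^{d-1}$. Then*
$$P\big(N_n(L)>(|L|/a)^{1/2}\text{ for some }L\in\mathcal L_\infty\text{ with }n|L|\le2b\big)\le Cnab. \tag{3.8}$$

*Proof of Inequality 4.* We may assume that $\theta=nab$ is smaller than a suitable constant. If such an $L$ contains exactly $r$ points, then $r\ge1$ and $|L|\le u_r=\min(r^2a,2b/n,1)$. Choose $h$ so that $u_r\le v<2u_r$. Since $u_r\ge a$, we have $T\le Cb$.

There are $\binom{T+r-1}{r}\le(e(T+r)/r)^r$ occupation vectors with sum $r$. By (3.7), the value $r$ therefore contributes at most
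$$\big(Cnu_r(b+r)/r^2\big)^r.$$
For $r=1$ this is at most $C\theta$. In general $nu_rb/r^2\le\theta$ and $nu_r/r\le(2\theta)^{1/2}$, so the remaining terms add up to at most $\sum_{r\ge2}(C\theta^{1/2})^r\le C\theta$. Q.E.D.

**Inequality 5.** *Let $M=hm$ and $k^{1/(d-1)}\le\kappa\le\infty$. Then*
$$\log\#\{L_m:L\in\mathcal C_k\}\le C(M\wedge\kappa)^{d-1}\log(e+M/\kappa). \tag{3.9}$$

*Proof of Inequality 5.* The set $\{1,\dots,M\}^d$ has at most $4^{M^{d-1}}$ down-sets, because each of the $M^{d-2}$ planar sections of a down-set is described by a lattice path of length $2M$ (cf. Moshkovitz and Shapira (2014)). This settles the case $M\le\kappa$.

Let $M>\kappa$. For $L\in\mathcal C_k$, either the index set of $L_m$ has at most $k$ maximal elements, or its complement has at most $k$ minimal elements. It therefore suffices to count antichains with at most $\kappa^{d-1}$ elements.

Split $\{1,\dots,M\}$ into $p=\lceil\kappa\rceil$ intervals of at most $2M/\kappa$ integers each. This produces $p^d$ blocks. Let $\mathcal E\subset\{1,\dots,p\}^d$ be the down-set generated by the indices of the blocks that meet a given antichain. Each such index $\alpha$ satisfies $\alpha+\mathbf 1\notin\mathcal E$, since otherwise two points of the antichain would be comparable. At most $dp^{d-1}$ elements of $\mathcal E$ have this property, one on each diagonal.

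Given $\mathcal E$, the antichain thus lies in a known set of at most $R=dp^{d-1}(2M/\kappa)^d$ points. The number of antichains is at most
$$4^{p^{d-1}}(eR/\kappa^{d-1})^{\kappa^{d-1}},$$
which gives (3.9). Q.E.D.

The next inequality is the usual chaining with brackets, applied to (3.5).

**Inequality 6.** *Let $\mathcal A$ be a class of lower layers of measure at most $v$, and put $x=nv$. Suppose that $1\le H_j\le H_{j+1}\le2^dH_j$ for $j\ge0$, that $H_0\le Cx$, and that $\log\#\{L_{2^j}:L\in\mathcal A\}\le CH_j$. Let $J$ be the least $j\ge0$ with $2^jH_j\ge x$. Then $2^JH_J\le Cx$, and for $0\le i\le J$,*
$$E\sup_{L\in\mathcal A}|D_n(L\setminus L_{2^i})|\le C\sum_{j=i}^J(x2^{-j}H_j)^{1/2}. \tag{3.10}$$
*For $i=0$ the right side also bounds $E\sup_{L\in\mathcal A}|D_n(L)|$.*

*Proof of Inequality 6.* The first assertion follows from the minimality of $J$, or from $H_0\le Cx$ if $J=0$. It implies $H_j\le C(x2^{-j}H_j)^{1/2}$ for $j\le J$.

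Split $L\setminus L_{2^i}$ into the sets $L_{2^{j+1}}\setminus L_{2^j}$, $i\le j<J$, and the remainder $L\setminus L_{2^J}$. The $j$-th set is determined by $L_{2^{j+1}}$ and has measure at most $Cv2^{-j}$, so (3.2) yields the $j$-th term of (3.10). For the remainder use (3.6), (3.2) and $x2^{-J}\le(x2^{-J}H_J)^{1/2}$. For the last assertion apply (3.2) also to the sets $L_1$. Q.E.D.

Divide a box $B\subset I$ into $m^d$ congruent cells. Let $\mathcal M_m(B)$ consist of the unions of cells, including the empty one, whose indices form a down-set. Put
$$O_m(B)=\max_{A\in\mathcal M_m(B)}D_n(A)-\min_{A\in\mathcal M_m(B)}D_n(A).$$
Let $\gamma(m)=(\log em)^{3/4}$ if $d=2$, and $\gamma(m)=m^{d/2-1}$ if $d\ge3$.

**Inequality 7.** *There is a $c_0>0$, equal to $\frac12$ when $d\ge3$, such that*
$$EO_m(B)\ge c(n|B|)^{1/2}\gamma(m)\qquad\text{if }m^d/n\le|B|\le c_0. \tag{3.11}$$
*If $d=2$, then for all $n$, $m$ and $B$,*
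$$EO_m(B)\le C(n|B|)^{1/2}\gamma(m). \tag{3.12}$$

*Proof of Inequality 7.* For $d\ge3$ we use an antichain of cells, as in Dudley (1982). At least $cm^{d-1}$ cells $Q$ have index sum $m+d-1$. Any collection of them, together with all cells of smaller index sum, forms a member of $\mathcal M_m(B)$. Hence $O_m(B)\ge\sum_Q|D_n(Q)|$. Since $n|Q|\ge1$ and $|Q|\le\frac12$, the inequality
$$E|\xi|\ge(E\xi^2)^{3/2}(E\xi^4)^{-1/2} \tag{3.13}$$
gives $E|D_n(Q)|\ge c(n|Q|)^{1/2}$. This proves (3.11).

Let $d=2$ and $\omega=m\gamma(m)$. For an $m\times m$ array $\xi$, let $[\xi]$ be the difference between its largest and smallest sums over down-sets. This is a norm. Let $\pi_\theta$ and $\pi_\theta'$ be independent arrays of independent centred Poisson variables with parameter $\theta$. Replacing the sample size $n$ by a Poisson variable with mean $n$ adds or removes on average at most $n^{1/2}|B|$ points of $B$. Thus
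$$|EO_m(B)-E[\pi_\theta]|\le n^{1/2}|B|,\qquad\theta=n|B|/m^2. \tag{3.14}$$
It therefore suffices to prove that
$$E[\pi_\theta]\le C\theta^{1/2}\omega\quad(\theta>0),\qquad E[\pi_\theta]\ge c\theta^{1/2}\omega\quad(\theta\ge1). \tag{3.15}$$

If $\theta m^2\le1$, the upper bound follows from $E[\pi_\theta]\le2\theta m^2$. If $m^{-2}<\theta\le1$, we may round $\theta m^2$ up to an integer, because $E[\pi_\theta]$ increases with $\theta$ by Jensen's inequality. The upper bound then follows from (3.14) with $B=I$ and from (3.3).

Next take $n=m^2$ and $h=1$. By (3.2), (3.5) and (3.6), $E\sup_L|D_n(L\setminus L_m)|\le Cm$. So (3.3) and (3.14) give $E[\pi_1]\ge c\omega-Cm$. Since also $E[\pi_1]\ge c$, the lower bound holds for $\theta=1$.

To reach $\theta>1$ we use the device behind the multiplier inequality (van der Vaart and Wellner (1996), Lemma 2.9.1). Let $\sigma$ be an array of independent fair signs and $\eta_p$ an independent array of i.i.d. Bernoulli$(p)$ variables. Products are taken entrywise. For $0<p\le1$, the entries of $\pi_p-\pi_p'$ are symmetric, integer valued, and non-zero with probability at least $e^{-2}p$. Jensen's inequality and the contraction principle give
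$$e^{-2}E[\sigma\eta_p]\le E[\sigma\eta_{e^{-2}p}]\le E[\pi_p-\pi_p']\le Cp^{1/2}\omega. \tag{3.16}$$
In particular $E[\sigma]\le C\omega$.

For $\theta\ge1$ put $\xi=\theta^{-1/2}(\pi_\theta-\pi'_\theta)$. Its entries are symmetric, with variance $2$ and fourth moment at most $14$. Write $|\xi|=|\xi|\wedge s+\int_s^\infty1\{|\xi|>t\}\,dt$. Using (3.13) and Jensen's inequality on the left, and contraction and (3.16) on the right, we obtain for all $s>0$
$$cE[\sigma]\le E[\xi]\le sE[\sigma]+C\omega\int_s^\infty t^{-2}dt.$$
Taking $\theta=1$ and $s$ a large constant shows that $E[\sigma]\ge c\omega$. Hence $c\omega\le E[\xi]\le C\omega$ for all $\theta\ge1$. Since $E[\pi_\theta]\le\theta^{1/2}E[\xi]\le2E[\pi_\theta]$, this proves (3.15). Q.E.D.

*Proof of Theorem 2.* We begin with the upper bound. Let $(a_n)$ be admissible. Then $a_n\le a_1/n$, so $\sum a_n(\log n)^{d-1}<\infty$. Summing over the indices between $n^{1/2}$ and $n$ and using $na_n\downarrow$, we get, as in Einmahl and Mason (1985),
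$$na_n\ell^d\to0. \tag{3.17}$$

First consider layers with $n|L|\le\ell^{d-1}$. Apply Inequality 4 with sample size $2^j$ and $a=a_{2^j}$. By Cauchy condensation the resulting bounds are summable. For $j$ large and $2^{j-1}<n\le2^j$ we have
$$N_n\le N_{2^j},\qquad a_n\ge a_{2^j},\qquad 2^j|L|\le2(\log1/a_{2^j})^{d-1}.$$
So a.s., for all large $n$, every such layer satisfies $N_n(L)\le(|L|/a_n)^{1/2}$. As $N_n(L)$ is an integer, this implies $N_n(L)\le(|L|/a_n)^{1-\nu}$. Therefore
$$\frac{|D_n(L)|}{(n|L|)^{1-\nu}}\le(na_n)^{\nu-1}+\ell^{(d-1)\nu}\qquad\text{if }0<n|L|\le\ell^{d-1}. \tag{3.18}$$

Now fix $v=2^{1-h}$ with $x=nv\ge\ell^{d-1}$. Then $2^h\le2n$ and $h\le C\ell$. Let
$$\mathcal A=\{L\in\mathcal C_{k_n}:|L|\le v\},\qquad\mu=\max(1,k_n^{1/(d-1)}/h).$$
By Inequality 5 with $\kappa=h\mu$, Inequality 6 applies with
$$H_j=h^{d-1}(2^j\wedge\mu)^{d-1}\log(e+2^j/\mu).$$
Let $m=2^i$ be the largest power of two not exceeding $2^J\wedge\mu$. Then
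$$h^{d-1}m^d\le2^JH_J\le Cx. \tag{3.19}$$
After division by $(xh^{d-1})^{1/2}$, the $j$-th term of (3.10) is at most $C2^{j(d/2-1)}$ for $j\le i$. For $i<j\le J$ it is at most $Cm^{d/2-1}2^{-(j-i)/2}(j-i+1)^{1/2}$. Summing and using (3.19), we find for $d\ge3$ that
$$x^{\nu-1}E\sup_{\mathcal A}|D_n|\le Cx^{\nu-1/2}h^{(d-1)/2}m^{d/2-1}\le Ch^{(d-1)\nu}m^{d\nu-1}. \tag{3.20}$$
For $d=2$ the same holds with an extra factor $\log em$. In Case 1 the bound is thus at most $C\ell^{(d-1)\nu}$.

In Case 3 write $K=K_n$ and $\lambda=\log(en/K^d)\ge1$. If $m=1$, (3.20) is again at most $C\ell^{(d-1)\nu}$. Otherwise $hm\le k_n^{1/(d-1)}$, while (3.19) gives $(hm)^d\le Chx\le Cne^{-h/2}$. Hence
$$hm\le CK\min(1,e^{(\lambda-h/2)/d}).$$
The right side of (3.20) equals $Ch^{1-\nu}(hm)^{d\nu-1}$. Treating $h\le4\lambda$ and $h>4\lambda$ separately, we see that it is at most $CK^{d\nu-1}\lambda^{1-\nu}=C\rho_n$.

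In Case 2 divide $\mathcal A$ into at most $4^h$ subclasses $\mathcal A'$, on each of which $L_1$ is fixed. The set $L_1^+\setminus L_1$ consists of at most $2h$ cells $B$ of the coarsest grid, with total measure at most $Cv$, and
$$|D_n(L)|\le|D_n(L_1)|+\sum_BO_m(B)+|D_n(L\setminus L_m)|.$$
By (3.10) and the estimate of its terms given above, the supremum of the last term has expectation at most $C(xh)^{1/2}$. By (3.12) and the Cauchy–Schwarz inequality it follows that
$$x^{-1/2}E\sup_{\mathcal A'}|D_n|\le Ch^{1/2}(\log em)^{3/4}. \tag{3.21}$$
Since $m\le\mu$ and $hm\le Cn$,
$$\log em\le C\log\big(e+(k_n\wedge n)/\ell\big)\log(e+\ell/h).$$
Also $h^{1/2}(\log(e+\ell/h))^{3/4}\le C\ell^{1/2}$. So (3.21) is at most $C\rho_n$.

In each of the three cases there are at most $Cn^2$ classes or subclasses as $h$ varies. Apply (3.1) to each of them with $z=5\ell$. Because $x\ge\ell^{d-1}$,
$$(x\ell)^{1/2}+\ell\le2x^{1-\nu}\ell^{(d-1)\nu}.$$
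Every layer with $n|L|\ge\ell^{d-1}$ satisfies $v/2<|L|\le v$ for one of the values of $v$ considered. The Borel–Cantelli lemma and (3.18) now show that a.s., for all large $n$,
$$W_n\le C\rho_n+C\ell^{(d-1)\nu}+(na_n)^{\nu-1}.$$
The same holds for $W_n^*$. By (3.17), $\ell^{(d-1)\nu}=o((na_n)^{\nu-1})$. Replacing $a_n$ by $16a_n$ and using (3.4) gives the upper bound in (2.6).

We turn to the lower bound. It is enough to consider Cases 2 and 3 and those large $n$ for which
$$\rho_n\ge c_*\ell^{(d-1)\nu}, \tag{3.22}$$
where $c_*$ is a large constant to be chosen. For such $n$ we shall show that $\|V^{(k_n)}_{n,\nu}\|\ge c\rho_n$ with probability at least $1-2n^{-2}$. The Borel–Cantelli lemma then completes the proof.

The construction uses all dyadic shapes of one volume, an idea familiar from Roth (1954). For $\alpha\in\{0,1,\dots\}^d$ let $B_\alpha=\prod_j(2^{-\alpha_j-1},2^{-\alpha_j}]$. Fix $q,m\in\mathbb N$ such that
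$$w:=n2^{-q-d}\ge m^d,\qquad 2^{-q-d}\le c_0.$$
Let $G$ be the union of the $B_\alpha$ with $\sum\alpha_j>q$, and let $\mathcal F$ consist of the sets
$$L=G\cup\bigcup_{\sum\alpha_j=q}A_\alpha,\qquad A_\alpha\in\mathcal M_m(B_\alpha). \tag{3.23}$$
If $\sum\alpha_j=q$, every point below a point of $B_\alpha$ lies in $B_\alpha\cup G$. So (3.23) is a lower layer for every choice of the $A_\alpha$. The set $G$ is a union of $\binom{q+d}{d-1}$ orthants, and each $A_\alpha$ has at most $m^{d-1}$ maximal cells. Thus every $L\in\mathcal F$ is a union of at most $C(qm)^{d-1}$ orthants. Moreover $0<|L|<1$ and $n|L|\le Cq^{d-1}w$.

Put $Z=\max_{\mathcal F}|D_n|$. Since the $A_\alpha$ can be chosen separately, $2Z\ge\sum_\alpha O_m(B_\alpha)$. By (3.11),
$$EZ\ge cq^{d-1}w^{1/2}\gamma(m).$$
Suppose that
$$q^{d-1}\gamma(m)^2\ge C_1\ell \tag{3.24}$$
for a sufficiently large constant $C_1$. As $\gamma(m)\le w^{1/2}$, (3.1) with $z=2\ell$ then gives $Z\ge EZ/4$ with probability at least $1-2n^{-2}$. If also $\mathcal F\subset\mathcal L_{k_n}$, we have on this event
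$$\|V^{(k_n)}_{n,\nu}\|\ge cq^{(d-1)\nu}w^{\nu-1/2}\gamma(m). \tag{3.25}$$
It remains to choose $q$ and $m$. In both cases a small $\varepsilon>0$ is fixed first, and $c_*$ afterwards.

In Case 2 take
$$q=\lfloor\tfrac12\log_2n\rfloor,\qquad m=\lfloor\min(\varepsilon k_n/\ell,\ n^{1/4}/2)\rfloor.$$
Then $w\ge m^2$, and $\mathcal F\subset\mathcal L_{k_n}$ if $\varepsilon$ is small. By (3.22), $y=(k_n\wedge n)/\ell$ is large, so $m\ge y^{1/4}/4$. Hence $\gamma(m)\ge c\rho_n\ell^{-1/2}\ge cc_*$. This gives (3.24), and the right side of (3.25) is at least $c\rho_n$.

In Case 3 we have $\rho_n=\lambda^{(d-1)\nu}(K/\lambda)^{d\nu-1}$ and $\lambda\le2\ell$. So (3.22) makes $K/\lambda$ large. Take
$$m=\lfloor\varepsilon K/\lambda\rfloor,\qquad q=\lfloor\log_2(n/m^d)\rfloor-d,$$
so that $m^d\le w<2m^d$. Since $n/m^d=e^{\lambda-1}(K/m)^d$ and $\lambda/\varepsilon\le K/m\le2\lambda/\varepsilon$, we get for $\varepsilon\le\frac14$
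$$\lambda\le q\le C\lambda\log(1/\varepsilon).$$
Therefore $qm\le C\varepsilon\log(1/\varepsilon)K$, and $\mathcal F\subset\mathcal L_{k_n}$ if $\varepsilon$ is small. Furthermore
$$q^{(d-1)\nu}m^{d\nu-1}\ge c\rho_n\ge cc_*\ell^{(d-1)\nu}.$$
Raising this to the power $1/\nu$ and using $d-1/\nu\le d-2$ gives (3.24). The right side of (3.25) is at least $cq^{(d-1)\nu}m^{d\nu-1}\ge c\rho_n$. Q.E.D.

*Proof of Theorem 1.* We show that (2.1) is equivalent to
$$\rho_n=O(\ell^{d(1-\nu)}). \tag{3.26}$$
If (3.26) holds, apply (2.6) to the admissible sequence $(Ra_n)$, $R>1$. By (3.17), the upper limit of the sequence in (2.1) is at most $R^{\nu-1}$ a.s. Now let $R\to\infty$.

If (3.26) fails, choose $3\le n_1<n_2<\cdots$ with $\rho_{n_j}\ge j^3(\log n_j)^{d(1-\nu)}$. Put $n_0=0$ and
$$na_n=j^{-2}(\log n_j)^{-d},\qquad n_{j-1}<n\le n_j.$$
On the $j$-th block $\log1/a_n\le C\log n_j$, so this block contributes at most $Cj^{-2}$ to the series. Thus $(a_n)$ is admissible. Since $(n_ja_{n_j})^{1-\nu}\rho_{n_j}\ge j$, the lower bound in (2.6) shows that the upper limit is a.s. infinite.

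Condition (3.26) is void in Case 1, and in Case 2 it is equivalent to (2.2). In Case 3, each of (3.26) and (2.3) forces $K_n$ to be bounded by a power of $\ell$. Then $\rho_n\sim k_n^{(d\nu-1)/(d-1)}\ell^{1-\nu}$, and the two conditions coincide. Q.E.D.

*Proof of Corollaries 1 and 2.* Apply (2.6) with $a_n=n^{-1}(\log(n+1))^{-d-\varepsilon}$ for arbitrarily small $\varepsilon>0$. For $k_n\equiv\infty$ we have $\rho_n\sim\ell^{5/4}$ in Case 2 and $\rho_n=n^{\nu-1/d}$ in Case 3. In Corollary 2 we have $\log\rho_n/\log\ell\to b$. The lower bound $(1-\nu)d$ in (2.7) and (2.8) already holds for $k=1$, by Corollary 2 of Einmahl and Mason (1985). Q.E.D.

*Proof of Theorem 3.* If $k_n/\ell^{d-1}\to\infty$, then $\rho_n/\ell^{(d-1)/2}\to\infty$. In Case 3 this is seen by treating $K_n\le n^{1/(2d)}$ and $K_n>n^{1/(2d)}$ separately. So the last assertion follows from (2.6).

Now let $k=k_n\to\infty$ with $k=o(\ell^{d-1})$. Put
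$$\Lambda=\frac{\ell^{d-1}}{(d-1)!},\qquad H=k\log\big(e+\ell k^{-1/(d-1)}\big)+\log\ell.$$
Then $H\to\infty$ and $H=o(\Lambda)$. We say that an event is *likely* if its probability tends to one.

We first remove the layers of intermediate size. If $x=nv\ge H$, then by (3.9) Inequality 6 applies to $\{L\in\mathcal C_k:|L|\le v\}$ with $H_j=(j+1)H$. It bounds the expected supremum by $C(xH)^{1/2}$. Apply (3.1) with $z=2\log\ell$ to each of the at most $C\ell$ values of $v$. For some constant $C_2$ it is then likely that
$$|D_n(L)|\le C_2\big(H\max(n|L|,H)\big)^{1/2}\qquad\text{for all }L\in\mathcal C_k. \tag{3.27}$$
The same holds for $D_n^*$. Define
$$U_n=\sup_{L\in\mathcal L_k,\ 0<n|L|<H}\frac{N_n(L)}{(n\Lambda|L|)^{1/2}},\qquad U_n'=\sup_{L\in\mathcal L_k,\ 0<n|L^*|<H}\frac{N^*_n(L^*)}{(n\Lambda|L^*|)^{1/2}}.$$
On these two ranges, centring changes the quotients by at most $(H/\Lambda)^{1/2}$. Together with (3.27), this gives
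$$\Lambda^{-1/2}\|V^{(k)}_{n,1/2}\|=(1+o(1))\max(U_n,U_n')+o_P(1). \tag{3.28}$$

Next we identify the candidate limit. Let $S_{n,r}$ be $n\Lambda$ times the sum of the $r$ smallest of $|X_1|,\dots,|X_n|$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process, and let $S_r=\Gamma_1+\dots+\Gamma_r$. Put
$$\zeta_{n,R}=\max_{r\le R}\frac r{S_{n,r}^{1/2}},\qquad\zeta_n=\zeta_{n,\Lambda},\qquad\zeta=\sup_{r\ge1}\frac r{S_r^{1/2}}.$$
Since $S_r\sim r^2/2$, we have $\sqrt2\le\zeta<\infty$ a.s.

The d.f. $\Phi$ of $|X_1|$ satisfies $\Phi(u)\sim u(\log1/u)^{d-1}/(d-1)!$ as $u\downarrow0$. The ordered $|X_i|$ may be represented as $\Phi^{-1}(\Gamma_i/\Gamma_{n+1})$. In this representation $S_{n,r}/S_r\to1$ a.s., uniformly in $r\le\Lambda$. Hence $\zeta_n\to\zeta$ in distribution, and
$$\lim_{R\to\infty}\limsup_{n\to\infty}P(\zeta_n-\zeta_{n,R}>\varepsilon)=0,\qquad\varepsilon>0. \tag{3.29}$$
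By Harris' inequality, $P(|X_1|\le u,\ |\mathbf 1-X_1|\le u)\le\Phi(u)^2$, which is $o(1/n)$ for $u=O(1/(n\Lambda))$. So the point processes $\{n\Lambda|X_i|\}$ and $\{n\Lambda|\mathbf 1-X_i|\}$ converge jointly to independent unit Poisson processes. With (3.29), this shows that $(\zeta_n,\zeta_n^*)$ converges in distribution to a pair of independent copies of $\zeta$.

We claim that
$$U_n-\zeta_n\to0\quad\text{and}\quad U'_n-\zeta_n^*\to0\quad\text{in probability}. \tag{3.30}$$
For the lower estimates fix $R$ and let $r\le R$. The orthants of the $r$ points with smallest $|X_i|$ have a union of measure at most $S_{n,r}/(n\Lambda)$. Since $k\to\infty$, it is likely that $U_n\ge\zeta_{n,R}$.

Now take the $r$ points with smallest $|\mathbf 1-X_i|$. The set of $y\in I$ such that, for each of these points, $y_j\le X_{ij}-\varepsilon$ for some $j$, is a union of at most $d^r$ orthants. Its complement contains the $r$ points. As $\varepsilon\downarrow0$, the measure of the complement tends to a limit not exceeding $S^*_{n,r}/(n\Lambda)$. So it is likely that $U_n'\ge\zeta^*_{n,R}$.

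For the upper estimates we show that overlaps between orthants are negligible. Fix $\delta\in(0,1)$ and an integer $s$ with $(1-2^{-s})^{d-1}\ge1-\delta$. By (3.27) we need only consider layers that contain $r$ points, where $1\le r\le(C_2+1)H$. For each such $r$ choose $h$ with
$$r^2/(n\Lambda)\le v<2r^2/(n\Lambda).$$
For large $n$, uniformly in $r$, the number $T$ of columns satisfies $r\le c\Lambda\le T\le C\Lambda$.

Number the basic intervals from left to right. Call two columns *distant* if in some coordinate their numbers differ by more than $s$. For points $X_i$ in pairwise distant columns, the boxes
$$\prod_{j<d}(2^{-s}X_{ij},X_{ij}]\times(0,X_{id}] \tag{3.31}$$
are disjoint and have measure at least $(1-\delta)|X_i|$.

Call an occupation vector with sum $r$ *bad* if every family of pairwise distant occupied columns has fewer than $(1-\delta)r$ members. A maximal such family confines all occupied columns to a known set of at most $(2s+1)^{d-1}r$ columns. With $C_\delta$ denoting constants that depend also on $\delta$, the number of bad vectors is therefore at most
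$$C_\delta^r\sum_{p\le(1-\delta)r}\binom Tp\le C_\delta^r\,e^r(T/r)^{(1-\delta)r}.$$
By Inequality 3, the probability that for some $r$ in our range there are $r$ points with a bad vector in a lower layer of measure at most $r^2/(n\Lambda)$ is at most
$$\sum_{1\le r\le(C_2+1)H}\big(C_\delta(r/\Lambda)^\delta\big)^r.$$
This tends to zero because $H=o(\Lambda)$.

Outside this event, let $L$ be any lower layer with $N_n(L)=r$ in our range. Either $n\Lambda|L|>r^2$, or, by (3.31), $n\Lambda|L|\ge(1-\delta)S_{n,p}$ for some $p$ with $(1-\delta)r\le p\le r$. Thus it is likely that
$$U_n\le\max\big(1,(1-\delta)^{-3/2}\zeta_n\big).$$
The same argument applies to $U_n'$ and $\zeta_n^*$. Since $\zeta\ge\sqrt2$ and $\delta$ is arbitrary, these estimates and (3.29) prove (3.30).

It remains to find the law of $\zeta$. Vysotsky (2007) proved that
$$P\big(S_r\ge t\,r(r+1)/2\text{ for all }r\ge1\big)=(1-t)^{1/2}e^{-t/2},\qquad0\le t\le1.$$
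This event implies $\Gamma_1>t/2$. Conditionally on $\Gamma_1>t/2$, the points $\Gamma_i-t/2$ again form a unit Poisson process. Dividing by $e^{-t/2}$ gives
$$P\big(S_r\ge tr^2/2\text{ for all }r\ge1\big)=(1-t)^{1/2}.$$
That is, $P(\zeta\le\sqrt2\,y)=(1-y^{-2})^{1/2}$ for $y\ge1$. By (3.28) and (3.30), the limit in (2.9) is the square of this probability. Q.E.D.
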